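# A Sharp Stability Threshold for Action-Space Trust Regions in Online Model-Based Tracking Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Online model-based policy learning can be regularized by penalizing the change of the actions on the same rollout that supplies the gradient. We determine when this trust region itself prevents learning, even with an exact dynamics model. Let $s$ be the condition number of the map from actions to tracking errors, and let $\rho$ be the strength of the action penalty relative to the parameter penalty. For quadratic tracking costs, linear plants, and policies linear in their parameters, the worst-case threshold is
$$\rho^\star=\frac{4s}{(s-1)^2}.$$
Below it, small steps give bounded total cost whenever some policy tracks all references perfectly. Without a perfect policy, we find the optimal small-step competitive ratio for a saturated cost. Above it, every plant of rank at least two admits a two-parameter problem that has a perfect policy, yet on which the parameters diverge almost surely, from every other initialization and for all sufficiently small constant steps. For smooth nonlinear systems with a nondegenerate perfect policy and several rollouts per update, the same threshold applies to the leverage of one rollout. It governs the worst-case stability of the mean linearized update, up to a relative error that vanishes when $s$ dominates a logarithmic term.

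## 1 Introduction

Reinforcement learning directly on a robot must make progress from few rollouts. Nan et al. (2025) achieve this on an excavator and a soft arm by differentiating a learned model along real trajectories. Their step is preconditioned by
$$\Lambda=\nabla g\,\nabla g^\top+\alpha JJ^\top+\epsilon I,$$
where $g$ is the episode cost and $J$ is the sensitivity of the episode's actions to the policy parameters. The three terms discourage changes in cost, actions, and parameters. The authors report that the method is more sensitive to $\alpha$ and $\epsilon$ than to the learning rate.

Since $\Lambda$ is positive definite, every step is a descent direction for the current reference. However, $\Lambda$ is rebuilt from the very rollout whose gradient it multiplies, so the average step need not decrease the average cost. This raises a question that no improvement in model learning can settle: *how strong can the action penalty be before it drives the policy away from a perfect solution?*

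### 1.1 Contributions

We answer this question for quadratic tracking costs and exact gradients.

- For linear problems below $\rho^\star$, we bound the cost on arbitrary sequences of references with bounded sensitivities. The competitive ratio in the bound is optimal for small steps (Theorem 1 and Proposition 2).
- Above $\rho^\star$, we construct linear problems with almost sure divergence and regret of order $T^2$ (Theorem 3). If the plant has rank at least two and redundant actuation, such problems exist for every $\alpha>0$.
- For nonlinear systems near a nondegenerate perfect policy, we determine how many rollouts per update restore stability of the mean linearized update. The worst-case answer is asymptotically $s/4$ times the leverage of the policy features, provided $s$ dominates a logarithmic term (Theorem 4).

Section 2 reviews earlier work. Section 3 formulates the problem and presents the analysis. Section 4 gives examples, and Sections 5 and 6 discuss the consequences. The proof of Theorem 4 is in the Appendix.

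## 2 Related Work

### 2.1 Online Learning for Control

Ma et al. (2024) obtain sublinear local regret with approximate gradients and a quasi-Newton matrix averaged over episodes. Nan et al. (2025) use the matrix of the current episode alone and derive $O(\sqrt T)$ regret for an exact model. Section 3.3.4 relates that derivation to our results.

Rupp (2015) surveys adaptive filters that are stable in the mean square but diverge on unfavorable inputs. The potential argument in Theorem 1 follows the worst-case analysis of least-mean-squares learning by Cesa-Bianchi et al. (1996).

### 2.2 Preconditioners Coupled to the Gradient

Coupling bias is known for Adam (Reddi et al., 2018) and gradient clipping (Koloskova et al., 2023). Nayak et al. (2026) propose corrections for language-model optimizers.

The closest work is that of Goldshlager et al. (2025) on subsampled natural gradients. They identify the coupling as the central analytical obstacle and explain that earlier guarantees largely avoid it by using two independent batches. They prove convergence with a single batch drawn by squared volume sampling, which selects samples according to their Jacobians. As we recall it, the first version of that paper imposed a spectral condition on the mean update and observed that it can fail at small damping. We therefore do not claim the bare possibility of instability as new.

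Our setting has independent rollouts, with no control over their sampling. To our knowledge, the exact threshold, the exact competitive ratio, and the sharp batch requirement are new.

### 2.3 Tools

The underlying geometry is classical: the inequalities of Kantorovich and Wielandt (see Horn and Johnson, 2013) and the criterion for a product of two positive definite matrices to have a positive symmetric part (Strang, 1962; Gustafson, 1968). We prove the forms we need. The Appendix uses the leave-one-out method familiar from work on inversion bias (Dereziński et al., 2021). Its counterexample resembles the own-observation bias of instrumental-variable regression (Angrist et al., 1999).

## 3 Methodology

### 3.1 Problem Formulation

A plant $x^+=f(x,u)$ is controlled over a finite episode by a policy $u=\pi_\phi(x,\tilde x)$, where $\phi\in\mathbb R^d$ and $\tilde x$ is a reference or command. Let $r(\phi)$ be the stacked tracking errors and $g=\frac12|r|^2$ the episode cost. For independent, identically distributed references, write $G=\mathbb Eg$. A policy is *perfect* if its cost is zero for every reference.

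Let $J^\top$ be the derivative of the stacked actions with respect to $\phi$, with the states held fixed. Let $P$ be the closed-loop derivative of $r$ with respect to additive perturbations of the actions. Then
$$\nabla g=JP^\top r,\qquad M:=P^\top P .$$
We assume throughout that this gradient is computed exactly.

A problem is *linear* if $J$ and $P$ do not depend on $\phi$, so that $r(\phi)=PJ^\top\phi-y$. This covers linear plants with feedforward policies that are linear in $\phi$, possibly on top of a fixed linear feedback. Every matrix $J$ arises from some choice of command features.

The condition number $s$ of $P$ is the ratio of its largest to its smallest singular value, with $s=\infty$ if $P$ has a kernel. Set
$$\rho^\star=\frac{4s}{(s-1)^2},\qquad K=1+\frac1{\rho^\star}=\frac{(s+1)^2}{4s},$$
where $\rho^\star=\infty$ for $s=1$ and $\rho^\star=0$ for $s=\infty$.

### 3.2 Algorithm

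For $\alpha,\epsilon,\eta>0$, the update of Nan et al. is $\phi_{t+1}=\phi_t-\eta\Lambda_t^{-1}\nabla g_t(\phi_t)$. Define
$$A=\epsilon I+\alpha JJ^\top,\qquad W=(\epsilon I+\alpha J^\top J)^{-1},\qquad w=\frac1{1+\nabla g^\top A^{-1}\nabla g}.$$
The Sherman–Morrison formula and the identity $A^{-1}J=JW$ give
$$\phi^+=\phi-\eta\,w\,JWP^\top r. \tag{1}$$
The rank-one term thus rescales the step, while the action penalty rotates the action gradient $P^\top r$. We measure the strength of this penalty by a bound
$$\alpha\|J\|^2/\epsilon\le\rho . \tag{2}$$

### 3.3 Theoretical Analysis

#### 3.3.1 Below the Threshold

Put
$$\kappa=\sqrt{1+\rho},\qquad \chi=s\,\frac{\kappa-1}{\kappa+1},\qquad \gamma=\frac{1-\chi^2}{1+\chi^2}.$$
Then $\gamma>0$ exactly when $\rho<\rho^\star$.

**Theorem 1.** *Consider any sequence of linear episodes satisfying (2), in which each $P_t$ has condition number at most $s$ and $\|J_t\|^2\|P_t\|^2\le\beta$. Assume that $\rho<\rho^\star$ and $\nu:=\eta\beta\kappa/(\epsilon\gamma)<1$. Then for every $T$ and every comparator $\phi^\circ$,*
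$$(1-\nu)\sum_{t<T}\frac{g_t(\phi_t)}{1+2\beta g_t(\phi_t)/\epsilon}\le\frac1{\gamma^2}\sum_{t<T}g_t(\phi^\circ)+\frac{\epsilon\kappa}{2\eta\gamma}|\phi_0-\phi^\circ|^2. \tag{3}$$
*If $\phi^\circ$ is perfect, then $|\phi_t-\phi^\circ|$ is nonincreasing and $\sum_{t\ge0}g_t(\phi_t)<\infty$.*

*Proof.* Fix an episode and put $\Delta=\phi-\phi^\circ$, $a=J^\top\Delta$ and $b=\epsilon\kappa Wa$. The spectrum of $\epsilon\kappa W$ lies in $[1/\kappa,\kappa]$, so
$$|b-a|\le\frac{\kappa-1}{\kappa+1}|b+a|.$$
For $p=Pa$ and $q=Pb$, it follows that $|q-p|\le\chi|q+p|$. Squaring gives $\gamma(|p|^2+|q|^2)\le2\langle p,q\rangle$, and hence
$$|\gamma q-p|^2\le(1-\gamma^2)|p|^2 .$$
The comparator's residual is $r-p$. By the Cauchy–Schwarz and arithmetic-geometric mean inequalities,
$$\gamma\langle q,r\rangle\ge\langle p,r\rangle-\tfrac12|p|^2-\tfrac12(1-\gamma^2)|r|^2=\gamma^2g(\phi)-g(\phi^\circ).$$

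We also have $\langle A^{-1}\nabla g,\Delta\rangle=\langle q,r\rangle/(\epsilon\kappa)$ and $|\nabla g|^2\le2\beta g$. Expanding (1) and using $w^2\le w$ yields
$$|\Delta^+|^2\le|\Delta|^2-\frac{2\eta\gamma w}{\epsilon\kappa}\Big[(1-\nu)g(\phi)-\gamma^{-2}g(\phi^\circ)\Big].$$
Summing over episodes and using $(1+2\beta g/\epsilon)^{-1}\le w\le1$ proves (3). If $\phi^\circ$ is perfect, the same inequality shows that $|\Delta_t|$ is nonincreasing. Then $g_t(\phi_t)\le\beta|\Delta_0|^2/2$, so the denominators in (3) are bounded. ∎

The ratio $\gamma^{-2}$ grows without bound as $\rho\uparrow\rho^\star$. To show that it is optimal, we introduce a family of test problems.

For $1<s<\infty$, the extreme right singular vectors of $P$ give orthonormal $v_1,v_2$ with
$$Pv_1\perp Pv_2,\qquad |Pv_2|=s|Pv_1|>0. \tag{4}$$
Let $n=(v_1-v_2)/\sqrt2$. Given $a\in\operatorname{span}(v_1,v_2)$, $0<\varrho<\rho$ and $\tau>0$, define
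$$J_\pm=j\begin{pmatrix}\tau a^\top\\ \pm n^\top\end{pmatrix},\qquad j^2=\varrho\epsilon/\alpha. \tag{5}$$
These matrices satisfy (2) for small $\tau$. Both signs give the same $W$, and
$$\epsilon W\longrightarrow I-\frac{\varrho}{1+\varrho}nn^\top\qquad(\tau\to0). \tag{6}$$

**Proposition 2.** *Fix $P$ with $1<s<\infty$, $0<\rho<\rho^\star$, $\eta>0$, and $\beta=\rho\epsilon\|P\|^2/\alpha$. For any $C<\gamma^{-2}$ and $C'\ge0$, there are a linear problem with two equiprobable references satisfying (2), a horizon $T$, and points $\phi_0,\phi^\circ$ such that*
$$\mathbb E\sum_{t<T}\frac{g_t(\phi_t)}{1+2\beta g_t(\phi_t)/\epsilon}>C\,T\,G(\phi^\circ)+C'|\phi_0-\phi^\circ|^2 .$$

*Proof.* Use (5) with $a=v_1-cv_2$, where $c=(\sqrt{1+\varrho}-1)/(\sqrt{1+\varrho}+1)$. The matrix in (6) maps $a$ to a positive multiple of $v_1+cv_2$. The angle $\vartheta$ between $p=Pa$ and $q=PWa$ therefore satisfies
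$$\cos\vartheta\to\frac{1-c^2s^2}{1+c^2s^2}\qquad(\tau\to0).$$
Fix $\varrho$ close to $\rho$ and $\tau$ small, so that $0<\cos\vartheta<1$ and $\cos^{-2}\vartheta>C$.

Give both references the same target $y$, a unit vector in $\operatorname{span}(p,q)$ orthogonal to $p$. Set
$$\phi^\circ=0,\qquad \phi_0=\Big(\frac{\langle q,y\rangle}{\tau j\langle q,p\rangle},\,0\Big).$$
At $\phi_0$, both references have the same residual $r$, with $\langle q,r\rangle=0$ and $|r|^2=\cos^{-2}\vartheta$. The mean of $J_\pm WP^\top r$ is thus zero.

If $w$ is replaced by $1$, recursion (1) is affine and $\mathbb E\phi_t=\phi_0$ for all $t$. Convexity gives
$$\mathbb Eg_t(\phi_t)\ge G(\phi_0)=\cos^{-2}\vartheta\;G(0).$$
For large $T$, this recursion satisfies the claimed strict inequality with the denominators omitted.

Now multiply $y$ and $\phi_0$ by $\lambda$. As $\lambda\to0$, all weights and denominators tend to $1$ on each of the finitely many reference sequences of length $T$. After division by $\lambda^2$, the actual costs converge to those of the affine recursion. ∎

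#### 3.3.2 Above the Threshold

**Theorem 3.** *Let $P$ have rank at least two and condition number $s\in(1,\infty]$, and let $\rho>\rho^\star$. There is a linear problem with plant $P$, two parameters, and a distribution on three references satisfying (2), whose unique perfect policy is $0$. For this problem there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and every $\phi_0\ne0$, almost surely*
$$0<\liminf_{t\to\infty}\frac{|\phi_t|^2}{t}\le\limsup_{t\to\infty}\frac{|\phi_t|^2}{t}<\infty .$$
*In particular, $\sum_{t<T}G(\phi_t)=\Theta(T^2)$ almost surely. From $\phi_0=(1,0)$, the expected regret is at least $cT$, with $c>0$ independent of $T$ and $\eta\le\eta_0$.*

*Proof.* **Construction.** If $P$ has a kernel, take $v_2$ to be a top right singular vector and $v_1$ a unit combination of a kernel vector and a second right singular vector. This achieves (4) with any sufficiently large finite $s$. We may therefore assume that (4) holds with $\rho>\rho^\star(s)$.

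Take $a=v_1-v_2/s$. Direct computation gives
$$(a^\top n)(n^\top Ma)=K\,a^\top Ma. \tag{7}$$
Fix $\varrho\in(\rho^\star,\rho)$. Use the two references in (5), which we call *kicks*, and a *reset* reference $J_0=j\,(0,\ n)^\top$. All targets are zero.

For a kick,
$$J_\pm WMJ_\pm^\top=\begin{pmatrix}-\tau^2b_1&\pm\tau b_2\\ \pm\tau b_3&b_4\end{pmatrix},$$
where the $b_i$ have finite limits as $\tau\to0$. By (6) and (7),
$$b_1\to\frac{j^2}{\epsilon}\Big(\frac{K\varrho}{1+\varrho}-1\Big)a^\top Ma>0,\qquad b_4\to\frac{j^2\,n^\top Mn}{\epsilon(1+\varrho)}>0 .$$
The displayed matrix equals $A^{-1}J_\pm MJ_\pm^\top$, and $J_\pm MJ_\pm^\top\succ0$. Its determinant is therefore positive, so $b_2b_3<0$ for small $\tau$. Put $L=2|b_3|/b_4$, and fix $\tau$ so small that also
$$\tau^2|b_2|L\le b_4/2,\qquad \tau L\le1/2 .$$

Write $\phi=(\theta,z)$ and $\xi=\tau\theta$. A kick acts by
$$\xi^+=\xi+\eta w\tau^2(b_1\xi\mp b_2z),\qquad z^+=z-\eta w(\pm b_3\xi+b_4z), \tag{8}$$
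with $w$ between two positive multiples of $(1+|\phi|^2)^{-1}$. A reset fixes $\xi$ and multiplies $z$ by $1-\eta wb_0$, where $w=(1+c_0z^2)^{-1}$ and $b_0,c_0>0$.

Assume $\eta\max(b_0,b_4)\le1/2$. Below, $c$ and $C$ denote positive constants independent of $\eta$ and $\phi$.

**Drift.** Let $V=\theta^2-z^2$. Expanding (8) and absorbing the cross terms shows that, for small $\eta$, a kick satisfies
$$V^+-V\ge\frac{\eta\,(c\theta^2-Cz^2)}{1+|\phi|^2}.$$
A reset satisfies $V^+-V\ge c\eta z^2/(1+|\phi|^2)$. Give each kick a sufficiently small positive probability, independent of $\eta$. With $h=|\phi|^2/(1+|\phi|^2)$, we obtain
$$\mathbb E[V^+-V\mid\phi]\ge c\eta h,\qquad |V^+-V|\le C\eta h. \tag{9}$$
Since $G(\phi)\ge c|\phi|^2\ge cV$ and $\mathbb EV_t\ge V_0$, the last assertion of the theorem follows.

**An invariant cone.** Let $\mathcal C=\{\phi\ne0:|z|\le L|\xi|\}$. For a kick starting in $\mathcal C$, put $\delta=\eta wb_4$. Then
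$$|z^+|\le(1-\delta/2)L|\xi|,\qquad |\xi^+|\ge(1-\delta/2)|\xi|.$$
Resets also preserve $\mathcal C$, so the cone is invariant.

**Entry into the cone.** At a nonzero point outside $\mathcal C$, every step satisfies $0<|z^+|\le|z|$. Until entry, the iterates are therefore nonzero and bounded, and all weights exceed some $\underline w>0$.

For one of the two kicks, $\mp b_2z$ has the sign of $\xi$ (either kick will do if $\xi=0$). That kick gives
$$|\xi^+|\ge\eta\underline w\tau^2|b_2|\,|z|.$$
A bounded number of subsequent resets then brings the iterate into $\mathcal C$. This finite sequence has probability bounded below, so entry occurs almost surely.

**Growth.** On $\mathcal C$ we have $\frac35|\phi|^2\le V\le|\phi|^2$. Hence $h/V\le\frac53$ and $1\le h(1+1/V)\le\frac53$. Set $\Psi=V+\log V$. Using (9) and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get, for small $\eta$,
$$\mathbb E[\Psi^+-\Psi\mid\phi]\ge c\eta,\qquad |\Psi^+-\Psi|\le C\eta .$$
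The strong law for martingales with bounded increments gives $\Psi_t=\Theta(t)$ almost surely. Thus $V_t$, $|\phi_t|^2$ and $G(\phi_t)$ are all $\Theta(t)$. ∎

#### 3.3.3 Batches and Nonlinear Systems

Suppose that each update uses $N$ independent references, with summed costs and $A=\epsilon I+\alpha\sum_iJ_iJ_i^\top$. We assume that:

- the plant, the policy and the tracking error are twice continuously differentiable, and the references lie in a compact set;
- a perfect policy $\phi^\star$ exists and is nondegenerate, meaning that $F=\mathbb EJJ^\top\succ0$;
- for some $\sigma>0$, every reference satisfies $\sigma^2I\preceq M\preceq s^2\sigma^2I$.

Here $J$ and $M$ are evaluated along the perfect rollouts. The mean linearized update is $\Delta\mapsto(I-\eta\bar X)\Delta$, where
$$\bar X=\mathbb E\Big[A^{-1}\sum_{i=1}^NJ_iM_iJ_i^\top\Big].$$
Define
$$S=\epsilon I+\alpha(N-1)F,\qquad \ell=\operatorname*{ess\,sup}\alpha\|S^{-1/2}J\|^2,\qquad \mathcal L=\log\frac{2d\|S\|}{\epsilon}.$$
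The *leverage* $\ell$ compares one rollout with the damping and the other $N-1$ rollouts. For $N=1$, it is the smallest admissible $\rho$ in (2).

**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds.*

*(a) Under the assumptions above, suppose that either $N=1$ and $\ell<\rho^\star$, or*
$$\ell/\rho^\star+C_0\sqrt{\ell\mathcal L}\le1. \tag{10}$$
*Then all eigenvalues of $\bar X$ have positive real part. For all sufficiently small $\eta$, the iterates converge geometrically to $\phi^\star$ with probability at least $1-C|\phi_0-\phi^\star|^2$, where $C$ depends on the problem.*

*(b) Let $P$ have condition number $1<s<\infty$. Let $N\ge1$, $d\ge2$ and $\rho>0$ satisfy*
$$\frac1{\ell_0}:=\frac1\rho+\frac{N-1}{d-1}<\frac1{\rho^\star}.$$
*There is a linear problem with plant $P$ and $d$ parameters that satisfies the assumptions above, (2), and $\ell\le\ell_0$, and for which $\bar X$ has a negative eigenvalue. In particular, for every $N$, no leverage bound larger than $\rho^\star$ guarantees stability of the mean linearized update.*

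Condition (10) holds whenever $\ell\le\rho^\star(1-C_0\sqrt{\rho^\star\mathcal L})$. The two parts therefore match asymptotically when $\mathcal L=o(s)$.

To express this as a batch size, let $L_F=\operatorname{ess\,sup}\|F^{-1/2}J\|^2$, so that $\ell\le L_F/(N-1)$. When $\mathcal L=o(s)$, a batch of size
$$N=1+(1+o(1))\,\frac{s}{4}\,L_F$$
suffices. The problems in (b) have $d-1\le L_F\le d$. Taking $\rho=1$ there shows that the constant $1/4$ cannot be lowered as $s,d\to\infty$ with $\log d=o(s)$.

#### 3.3.4 Remarks

In Theorem 3 the model is exact. Every loss is a convex quadratic that satisfies the Polyak–Łojasiewicz condition, and all losses share a minimizer. The expected regret is nevertheless at least linear, including for $\eta=T^{-1/2}$. The $O(\sqrt T)$ guarantee of Nan et al. thus does not hold for the update as written.

Their derivation assumes bounded parameters, which the update does not enforce. It also evaluates $g(\phi_{t+1};\tilde x)$ at the reference that produced the step and identifies its expectation with $G(\phi_{t+1})$. These quantities differ because $\phi_{t+1}$ depends on that reference.

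## 4 Examples

### 4.1 Integrator

For feedforward control of $x^+=x+u$ over $H$ steps, $P$ is the lower triangular matrix of ones. Its singular values are $1/\big(2\sin\frac{(2i-1)\pi}{4H+2}\big)$ for $i=1,\dots,H$. Hence $\rho^\star\sim\pi/H$, and longer episodes tolerate weaker action penalties.

For $H=2$ we have $\rho^\star=4$, and instability can be checked by hand. Take the values $\alpha=0.01$ and $\epsilon=0.05$ used by Nan et al., with
$$M=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad J_\pm=\begin{pmatrix}1&-1\\ \pm12&\mp6\end{pmatrix}.$$
Then
$$A^{-1}J_\pm MJ_\pm^\top=\frac{100}{971}\begin{pmatrix}-31&\mp1020\\ \pm66&1044\end{pmatrix}.$$
Each matrix has two positive eigenvalues, so each reference alone is learned locally with small steps. Their average has the eigenvalue $-3100/971$.

### 4.2 Redundant Actuation

If there are more commands than tracked coordinates, then $P$ has a kernel and $\rho^\star=0$. The soft arm of Nan et al., with six commands and two tracked coordinates per step, is of this kind. For any such linear plant of rank at least two, Theorem 3 gives divergent problems for every $\alpha>0$, however small the bound on the features.

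## 5 Discussion

### 5.1 Hyperparameter Sensitivity

The threshold depends on $\alpha/\epsilon$ and not on $\eta$, so reducing the learning rate does not remove the instability. This is consistent with the sensitivity that Nan et al. report, although we have not shown that it is the cause.

The analysis also identifies a remedy. Replace $\alpha JJ^\top$ by the Gauss–Newton penalty $\alpha JMJ^\top$, which measures changes in tracking error. Theorem 1 then applies to the pair $(JP^\top,I)$, for which $s=1$. For linear problems with an exact model, the threshold disappears, even with redundant actuation. The ratio in (3) becomes $(2+\rho)^2/(4(1+\rho))$, where $\rho$ now bounds $\alpha\|JP^\top\|^2/\epsilon$.

### 5.2 Limitations

The negative results are worst-case statements over policy features and references. They do not imply that the reported robot experiments were unstable. The global results concern linear problems, and the nonlinear result is local. For $N>1$, we prove instability of the mean linearized update but not almost sure divergence. We do not treat model error or the boundary case $\rho=\rho^\star$.

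## 6 Conclusion

For linear tracking problems with exact gradients, an action-space trust region built from the current rollout has the worst-case stability threshold $4s/(s-1)^2$. The optimal competitive ratio for the saturated cost diverges at this threshold. For large $s$, the same number determines the batch size needed for worst-case local stability. A natural next step is to find policy architectures whose features avoid the unstable configurations.

## Appendix

### A.1 Proof of Theorem 4(a)

**A deterministic inequality.** From $(M-\sigma^2I)(s^2\sigma^2I-M)\succeq0$ and the arithmetic-geometric mean inequality, we obtain $|a||Ma|\le\frac{s^2+1}{2s}a^\top Ma$. If $0\preceq Q\preceq hI$, then $\|Q-\frac h2I\|\le\frac h2$. Therefore
$$\langle Qa,Ma\rangle\le\tfrac h2\big(a^\top Ma+|a||Ma|\big)\le hK\,a^\top Ma. \tag{11}$$

**Leaving out one rollout.** Put
$$U_i=\sqrt\alpha\,S^{-1/2}J_i,\qquad \Gamma=\mathbb EU_1U_1^\top,\qquad Y=\sum_{i=2}^NU_iU_i^\top,\qquad \Sigma=\mathbb EY=(N-1)\Gamma.$$
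Let $Z=\epsilon S^{-1}+Y$, $R=Z^{-1}$ and $\bar R=\mathbb ER$. Then
$$\|U_i\|^2\le\ell,\qquad \mathbb EZ=I,\qquad \Sigma\preceq I,\qquad \|R\|\le B:=\|S\|/\epsilon.$$
Write $(U,M)=(U_1,M_1)$, which is independent of $R$, and let $\widehat W=(I+U^\top RU)^{-1}$. Exchangeability and the Woodbury identity give
$$S^{1/2}\bar XS^{-1/2}=\frac N\alpha\widetilde X,\qquad \widetilde X=\mathbb E\big[RU\widehat WMU^\top\big].$$

We show that $v^\top\bar R^{-1}\widetilde Xv>0$ for every $v\ne0$. Set
$$z=\bar R^{-1}v,\qquad \zeta=(R-\bar R)z,\qquad a=U^\top v,\qquad m=\mathbb E\,a^\top Ma\ge\sigma^2v^\top\Gamma v>0.$$
We have $Rz=v+\zeta$, where $\zeta$ is centered and independent of $(U,M)$. Hence
$$v^\top\bar R^{-1}\widetilde Xv=m-\mathbb E\langle(I-\widehat W)a,Ma\rangle-\mathbb E\langle(I-\widehat W)U^\top\zeta,Ma\rangle. \tag{12}$$

If $N=1$, then $R=I$, $\zeta=0$ and $I-\widehat W\preceq\frac{\ell}{1+\ell}I$. By (11), expression (12) is positive when $\ell<\rho^\star$.

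Now let $N\ge2$ and assume (10), so that $\ell\mathcal L\le C_0^{-2}$. Until the last step, $C$ denotes absolute constants.

**Concentration.** We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). A sum of independent positive semidefinite $d\times d$ matrices of norm at most $\ell$, whose mean has smallest eigenvalue $\mu$, satisfies
$$\Pr\big(\lambda_{\min}\le(1-\delta)\mu\big)\le d\,e^{-\delta^2\mu/(2\ell)},\qquad 0\le\delta\le1.$$
The deterministic term $\epsilon S^{-1}$ is included by splitting it into small pieces.

Take $C_0$ large enough that $\ell\le1/20$. For $i\ge2$, the mean of $Z-U_iU_i^\top$ is at least $(1-\ell)I$, so
$$\Pr\big(\lambda_{\min}(Z-U_iU_i^\top)<\tfrac12\big)\le\bar p:=d\,e^{-1/(10\ell)}.$$
For large $C_0$ we also have $4B^2\bar p\le\ell$. The event $\mathcal E=\{\|R\|>2\}$ is contained in the displayed event, which is independent of $U_i$. Summing over $i$ gives
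$$\Pr(\mathcal E)\le\bar p,\qquad \mathbb E[\mathbf 1_{\mathcal E}\,z^\top Yz]\le\bar p\,z^\top\Sigma z. \tag{13}$$

Let $\Xi=(1-\lambda_{\min}(Z))_+$. Integrating the Chernoff bound gives $\mathbb E\Xi\le C\sqrt{\ell\mathcal L}$. Outside $\mathcal E$ we have $\|R\|^2\le1+6\Xi$. Consequently,
$$\mu_2:=(\mathbb E\|R\|^2)^{1/2}\le1+C\sqrt{\ell\mathcal L}. \tag{14}$$

**The fluctuation $\zeta$.** We have $R-I=-R(Y-\Sigma)$, and independence gives $\mathbb E|(Y-\Sigma)z|^2\le\ell\,z^\top\Sigma z$. On $\mathcal E$, the relation $YRY\preceq Y$ yields
$$|R(Y-\Sigma)z|^2\le2B\,z^\top Yz+2B^2z^\top\Sigma z.$$
Splitting according to $\mathcal E$ and using (13), we obtain
$$\mathbb E|(R-I)z|^2\le5\ell\,z^\top\Sigma z.$$
It follows that $|v-z|\le\frac12|\Sigma^{1/2}z|$, and so $|\Sigma^{1/2}z|\le2|\Sigma^{1/2}v|$. Thus $\mathbb E|\zeta|^2\le20\ell\,v^\top\Sigma v$. Since $\Gamma\preceq I/(N-1)$,
$$\mathbb E|U^\top\zeta|^2\le20\ell\,v^\top\Gamma v\le20\ell m/\sigma^2. \tag{15}$$

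**Combining the bounds.** We have $0\preceq I-\widehat W\preceq\ell\|R\|I$. By (11) and independence, the first expectation in (12) is at most $K\ell\mu_2m$. By Cauchy–Schwarz, independence and (15), the absolute value of the second is at most
$$\ell\,(\mathbb E|U^\top\zeta|^2)^{1/2}\,\mu_2\,(\mathbb E|Ma|^2)^{1/2}\le\sqrt{20}\,s\,\ell^{3/2}\mu_2m.$$
Using $s\le4K$ and (14), we conclude that
$$v^\top\bar R^{-1}\widetilde Xv\ge m\Big[1-K\ell\big(1+C\sqrt{\ell\mathcal L}\big)\Big].$$
By (10), $K\ell=\ell/\rho^\star+\ell\le1-(C_0-2)\sqrt{\ell\mathcal L}$. The bracket is therefore positive for a sufficiently large absolute $C_0$.

**Local convergence.** We have shown that $Q=S^{1/2}\bar R^{-1}S^{1/2}\succ0$ satisfies $Q\bar X+\bar X^\top Q\succ0$. This proves the claim about the eigenvalues.

With $\Delta=\phi-\phi^\star$, smoothness gives, uniformly over the references,
$$\Lambda^{-1}\nabla g=A^{-1}\sum_iJ_iM_iJ_i^\top\Delta+O(|\Delta|^2).$$
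For small $\eta$, the function $\mathcal V=\Delta^\top Q\Delta$ thus satisfies $\mathbb E[\mathcal V^+\mid\phi]\le(1-c\eta)\mathcal V$ on a fixed set $\{\mathcal V\le r_0\}$. Stopped on leaving this set, $(1-c\eta)^{-t}\mathcal V_t$ is a nonnegative supermartingale. The exit probability is at most $\mathcal V_0/r_0$. If no exit occurs, the supermartingale is almost surely bounded, which gives geometric convergence. ∎

### A.2 Proof of Theorem 4(b)

Put $D=d-1$, and choose $\varrho<\rho$ with
$$\frac1\varrho+\frac{N-1}D<\frac1{\rho^\star}.$$
Take $a$ and $n$ as in (7), $j^2=\varrho\epsilon/\alpha$, and a coordinate basis $e_0,\dots,e_D$. Each reference has target zero and
$$J=j\,(\tau e_0a^\top\pm e_ln^\top),$$
where the sign and the index $l\in\{1,\dots,D\}$ are independent and uniform. Then
$$F=j^2\operatorname{diag}(\tau^2|a|^2,\,1/D,\dots,1/D),$$
which gives $D\le L_F\le D+1$. As $\tau\to0$, the leverage tends to $(1/\varrho+(N-1)/D)^{-1}<\ell_0$. Condition (2) holds for small $\tau$.

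Reversing all signs conjugates the update matrix by $\operatorname{diag}(1,-I)$. Hence $e_0$ is an eigenvector of $\bar X$, with eigenvalue $\bar X_{00}$.

For a given batch, let $\varsigma_l\in\{0,\pm1\}^N$ record the signs of the rollouts with index $l$, and let $N_l=|\varsigma_l|^2$. These vectors have disjoint supports. The matrix $W$ of the concatenated batch therefore satisfies
$$\epsilon W\longrightarrow I-\sum_{l=1}^D\frac{\varsigma_l\varsigma_l^\top\otimes nn^\top}{N_l+1/\varrho}\qquad(\tau\to0).$$
The $(0,0)$ entry of the update matrix is $\tau^2j^2(\mathbf 1\otimes a)^\top W(\mathbf 1\otimes Ma)$. Averaging over the signs replaces $(\mathbf 1^\top\varsigma_l)^2$ by $N_l$. By (7),
$$\lim_{\tau\to0}\frac{\epsilon\bar X_{00}}{\tau^2j^2}=a^\top Ma\left(N-K\,\mathbb E\sum_{l=1}^D\frac{N_l}{N_l+1/\varrho}\right).$$

Rewrite the last sum as a sum over rollouts, each contributing $1/(N_l+1/\varrho)$ for its own index $l$. For a given rollout, that count $N_l$ has mean $1+(N-1)/D$. By Jensen's inequality, the expectation is at least
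$$\frac{N}{1+(N-1)/D+1/\varrho}>\frac N{1+1/\rho^\star}=\frac NK.$$
Thus $\bar X_{00}<0$ for small $\tau$.

Finally, given $N$ and any $\ell_0>\rho^\star$, choose $d$ with $(N-1)/(d-1)<1/\ell_0$, and then choose $\rho$ to satisfy the defining equation of $\ell_0$. This proves the last assertion. ∎
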